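# Sharp Scaling Laws for Covering Numbers on Arbitrary Compact Sets: Kernels with a Log-Concave Spectral Density

Claude

*Autonomous unpublished manuscript*

Let $\mathcal N_X(\eta)$ be the covering number of the unit ball of a reproducing kernel Hilbert space, in the uniform norm on a compact set $X\subset\mathbb R^n$. For translation invariant kernels with a log-concave spectral density, such as the Gaussian, we prove that $\ln\mathcal N_{tX}(\eta^j)\le(1+o(1))\,t^nj^{n+1}\ln\mathcal N_X(\eta)$ as $\eta\to0$. Here $t\ge1$ is real, $j\geq1$ is an integer, and the estimate is uniform over all compact sets, finite or not, for which $tX$ stays in a fixed ball. The factor $t^nj^{n+1}$ is best possible. For the same kernels we deduce that the number of points which a discrete covering number needs in order to reproduce $\ln\mathcal N_X(\eta)$ is asymptotically $\ln\mathcal N_X(\eta)/\ln(1/\eta)$, up to a factor $2^{n+1}$. We also prove two non-asymptotic inequalities for determinants of kernel matrices.

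## 1. INTRODUCTION

Let $p$ be an even probability density on $\mathbb R^n$ and consider the kernel

$$K(x,y)=\int e^{i\xi\cdot(x-y)}p(\xi)\,d\xi .$$

We call $p$ the spectral density of $K$, and write $B_1$ for the unit ball of the real reproducing kernel Hilbert space of $K$. For a nonempty compact set $X\subset\mathbb R^n$, let $\mathcal N_X(\eta)$ be the least number of functions in $B_1$ such that every $f\in B_1$ is within $\eta$ of one of them, uniformly on $X$. The ball of radius $R$ has covering number $\mathcal N_X(\eta/R)$, so we keep $R=1$. For a finite set $\mathbf x=\{x_1,\dots,x_m\}$ we obtain the discrete covering number $\mathcal N_{\mathbf x}(\eta)$, and we write $K[\mathbf x]$ for the matrix $(K(x_i,x_l))$. Finally, $X_r=\{x:|x|\le r\}$.

The sample complexity bounds of Cucker and Smale [5] use $\mathcal N_X$, whereas those of Vapnik–Chervonenkis type use $\mathcal N_{\mathbf x}$ [1]. Pontil [11] asked how the covering number depends on the underlying set. For twice differentiable kernels he showed that the two numbers are close when $\mathbf x$ is a net of $X$ with about $\eta^{-n}$ points, and he left open what further smoothness would bring.

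For very smooth kernels much is known on particular sets. For the Gaussian kernel on a cube, Zhou [15] proved $\ln\mathcal N_X(\eta)=O(\ln^{n+1}(1/\eta))$, and Kühn [7] found the exact order $\ln^{n+1}(1/\eta)/(\ln\ln(1/\eta))^n$. The dependence on the width of the kernel is studied in [13], determinants of kernel matrices in [6], and low rank approximation on algebraic varieties in [2]. On a general compact set no single rate is correct, since the growth may be as slow as $\ln(1/\eta)$ or as fast as on a cube.

We show that the covering number at one scale nevertheless controls the smaller scales on every set, and does so with the best constant.

**Theorem 1** *Suppose that $p$ is log-concave, and let $r,\epsilon>0$. There is $\eta_0=\eta_0(K,r,\epsilon)>0$ such that*

$$\ln\mathcal N_{tX}(\eta^j)\le(1+\epsilon)\,t^n\,j^{n+1}\,\ln\mathcal N_X(\eta)$$

*for all $0<\eta\le\eta_0$, all integers $j\ge1$, all real $t\ge1$ and all nonempty compact sets $X$ with $tX\subset X_r$. For no pair $(t,j)$ does this statement remain true with $1+\epsilon$ replaced by a number less than one.*

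The hypothesis holds for the Gaussian kernel, for $\prod_l(1+(x_l-y_l)^2)^{-1}$, for $(1+|x-y|^2)^{-(n+1)/2}$, and when $p$ is uniform on a symmetric convex body. It is preserved under products of kernels. Some such hypothesis is needed: for a Sobolev kernel on a cube, $\ln\mathcal N_X(\eta)$ grows as a power of $1/\eta$.

The second theorem answers the question of [11] for these kernels, separately for each set $X$. Put

$$d_X(\eta)=\frac{\ln\mathcal N_X(\eta)}{\ln(1/\eta)} .$$

Let $\mathrm{fat}_X(\eta)$ be the largest size of a set $\mathbf x\subset X$ such that the restriction of $B_1$ to $\mathbf x$ contains $[-\eta,\eta]^{\mathbf x}$. Since $B_1$ is convex and symmetric, this is the fat-shattering dimension at margin $\eta$.

**Theorem 2** *Suppose that $p$ is log-concave and $r>0$. Let $X\subset X_r$ be nonempty and compact, and let $\hat{\mathbf x}$ maximize $\det(\eta^{-2}K[\mathbf x])$ over all finite subsets of $X$. The following hold as $\eta\to0$, uniformly in $X$.*

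*(a) Both $\ln\mathcal N_{\hat{\mathbf x}}(\eta)$ and $\frac12\ln\det(\eta^{-2}K[\hat{\mathbf x}])$ are equal to*

$$\Big(1+O\Big(\frac{\ln\ln(1/\eta)}{\ln(1/\eta)}\Big)\Big)\ln\mathcal N_X(\eta).$$

*(b) $|\hat{\mathbf x}|\le(2^{n+1}-1+o(1))\,d_X(\eta)$. Every finite set $\mathbf x$ with $\ln\mathcal N_{\mathbf x}(\eta)\ge\theta\ln\mathcal N_X(\eta)$ has $|\mathbf x|\ge(1-o(1))\,\theta\,d_X(\eta)$.*

*(c) $(1-o(1))\,d_X(\eta)\le\mathrm{fat}_X(\eta)\le(2^{n+1}+o(1))\,d_X(\eta)$.*

At the level of kernel matrices the scaling laws have no error term, and the law for dilations needs no smoothness. We call $p$ quasi-concave if all the sets $\{p>s\}$ are convex. This includes the Matérn and Laplace kernels and every scale mixture of nonconstant Gaussians. Write $\mathcal I(A)=\ln\det(I+A)$ and $G_\alpha(x,y)=e^{-\alpha|x-y|^2}$.

**Theorem 3** *Let $\mathbf x$ be any finite list of points of $\mathbb R^n$, and let $\lambda,\mu>0$.*

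*(a) If $p$ is quasi-concave and $t\ge1$, then*

$$\mathcal I(t^n\lambda K[t\mathbf x])\le t^n\,\mathcal I(\lambda K[\mathbf x]).$$

*(b) For all $\alpha,\beta>0$,*

$$\frac{\mathcal I(\lambda\mu\,G_{\alpha+\beta}[\mathbf x])}{(\alpha+\beta)^n}\le\frac{\mathcal I(\lambda G_\alpha[\mathbf x])}{\alpha^n}+\frac{\mathcal I(\mu G_\beta[\mathbf x])}{\beta^n}.$$

Section 2 proves Theorem 3. Section 3 extends the argument for part (b) to log-concave densities. Section 4 derives Theorems 1 and 2 and returns to sample complexity.

## 2. DILATIONS AND PRODUCTS OF KERNEL MATRICES

The idea for dilations is to build the spectral density up level by level and to compare the increments of the determinant.

**Proof of Theorem 3(a):** Absorb $\lambda$ into $p$. Let $e(\xi)\in\mathbb C^m$ have entries $e^{i\xi\cdot x_l}$. For integrable $q\ge0$ put

$$A(q)=\int q(\xi)\,e(\xi)e(\xi)^*d\xi,\qquad \varphi(q)=e(0)^*(I+A(q))^{-1}e(0).$$

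The functional $\varphi$ is nonincreasing in $q$. The two matrices to be compared are $A(p)$ and $A(p(\cdot/t))$.

Write $p\wedge s=\min(p,s)$. The map $s\mapsto A(p\wedge s)$ is absolutely continuous, with integrable derivative $\int_{\{p>s\}}e(\xi)e(\xi)^*d\xi$. Therefore

$$\mathcal I(A(p))=\int_0^\infty\!\!\int_{\{p>s\}}e(\xi)^*(I+A(p\wedge s))^{-1}e(\xi)\,d\xi\,ds .$$

We have $e(\xi+v)=U_\xi e(v)$ with $U_\xi$ a diagonal unitary matrix, so the integrand equals $\varphi(p(\xi+\cdot)\wedge s)$. Apply the same formula to $p(\cdot/t)$ and replace $\xi$ by $t\xi$. This gives

$$\mathcal I(A(p(\cdot/t)))=t^n\int_0^\infty\!\!\int_{\{p>s\}}\varphi\big(p(\xi+\cdot/t)\wedge s\big)\,d\xi\,ds .$$

The point $\xi+v/t$ lies between $\xi$ and $\xi+v$. If $p(\xi)>s$, quasi-concavity thus gives $p(\xi+v/t)\wedge s\ge p(\xi+v)\wedge s$ for all $v$. So the second integrand is at most the first. QED.

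**Remark 1:** Part (a) shows that dividing the length scale of the kernel by $t$ multiplies the information gain of [12] by at most $t^n$, for every design and every noise level. Related order-of-magnitude bounds are used in [4]. Meckes [9] proved an inequality of the same shape for the magnitude of Euclidean sets.

We turn to products. Hilbert spaces are now complex, and $ff^*$ denotes the rank one operator associated with a vector $f$. For integrable $q\ge0$ define $\Phi_q(x)\in L^2(\mathbb R^n)$ by $\Phi_q(x)(\xi)=\sqrt{q(\xi)}\,e^{i\xi\cdot x}$. This is a feature map for the kernel with spectral density $q$. The product of two kernels corresponds to the convolution $p\star q$.

**Lemma 1** *Let $p,q$ be positive, bounded and integrable. Put*

$$w(\xi,\zeta)=\frac{p(\xi)q(\zeta)}{(p\star q)(\xi+\zeta)},\qquad \tau_1=\sup_\xi\int w\,d\zeta,\qquad\tau_2=\sup_\zeta\int w\,d\xi ,$$

*and suppose that $\tau_1,\tau_2<\infty$. For all trace class operators $P,Q\succeq0$ on $L^2(\mathbb R^n)$ there is a trace class operator $P'\succeq0$ such that $\operatorname{tr}P'\le\tau_1\operatorname{tr}P+\tau_2\operatorname{tr}Q$ and, for all $x$,*

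$$\langle e^{-P'}\Phi_{p\star q}(x),\Phi_{p\star q}(x)\rangle=\langle e^{-P}\Phi_p(x),\Phi_p(x)\rangle\,\langle e^{-Q}\Phi_q(x),\Phi_q(x)\rangle .$$

**Proof:** Define $(Jf)(\xi,\zeta)=f(\xi+\zeta)\sqrt{w(\xi,\zeta)}$. Since $\int w(\xi,s-\xi)\,d\xi=1$ for each $s$, this is an isometry of $L^2(\mathbb R^n)$ into $L^2(\mathbb R^n)\otimes L^2(\mathbb R^n)$. It satisfies $J\Phi_{p\star q}(x)=\Phi_p(x)\otimes\Phi_q(x)$.

For $g\in L^2$, the operator $(g^*\otimes I)J$ has integral kernel $(\zeta,s)\mapsto\overline{g(s-\zeta)}\sqrt{w(s-\zeta,\zeta)}$. Computing its Hilbert–Schmidt norm, we find

$$\operatorname{tr}J^*(gg^*\otimes I)J=\iint|g(\xi)|^2w(\xi,\zeta)\,d\zeta\,d\xi\le\tau_1\|g\|^2. \tag{1}$$

The same holds in the second factor with $\tau_2$. So, with $H=P\otimes I+I\otimes Q$,

$$\operatorname{tr}J^*HJ\le\tau_1\operatorname{tr}P+\tau_2\operatorname{tr}Q .$$

Let $M=J^*e^{-H}J$. This operator is positive and invertible, and $0\preceq I-M\preceq J^*HJ$. Hence it has an orthonormal eigenbasis $(f_i)$. By Jensen's inequality for the spectral measure of $H$ at the unit vector $Jf_i$,

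$$-\ln\langle Mf_i,f_i\rangle\le\langle HJf_i,Jf_i\rangle .$$

Summing over $i$ proves the trace bound for $P'=-\ln M$. The identity follows from $e^{-H}=e^{-P}\otimes e^{-Q}$. QED.

We shall twice use the following bound, for $P\succeq0$ of trace class and $S\succeq0$ of finite rank:

$$\mathcal I(S)\le\operatorname{tr}P+\operatorname{tr}(e^{-P}S)-\operatorname{tr}(I-e^{-P}). \tag{2}$$

It is the inequality $\ln\det Y\le\operatorname{tr}(Y-I)$ for $Y=e^{-P/2}(I+S)e^{-P/2}$.

**Proof of Theorem 3(b):** Let $p,q$ be the spectral densities of $\lambda G_\alpha$ and $\mu G_\beta$, and let $\theta=\alpha/(\alpha+\beta)$. By the formula for conditional normal laws, $w(\xi,\zeta)$ is a fixed probability density evaluated at $\xi-\theta(\xi+\zeta)$. So $\int w\,d\zeta=\theta^{-n}$ and $\int w\,d\xi=(1-\theta)^{-n}$ identically, and (1) is an equality.

Put $S_p=\sum_i\Phi_p(x_i)\Phi_p(x_i)^*$, so that $\mathcal I(S_p)=\mathcal I(\lambda G_\alpha[\mathbf x])$. Define $S_q$ and $S_{p\star q}$ likewise. Apply Lemma 1 with $P=\ln(I+S_p)$ and $Q=\ln(I+S_q)$. Since $\langle e^{-Q}\Phi_q(x_i),\Phi_q(x_i)\rangle\le1$ for each $i$,

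$$\operatorname{tr}(e^{-P'}S_{p\star q})\le\operatorname{tr}(e^{-P}S_p)=\operatorname{tr}(I-e^{-P}).$$

On the other hand $I-e^{-P'}\succeq J^*((I-e^{-P})\otimes I)J$. The last operator has trace $\theta^{-n}\operatorname{tr}(I-e^{-P})\ge\operatorname{tr}(I-e^{-P})$. Thus (2) yields

$$\mathcal I(S_{p\star q})\le\operatorname{tr}P'\le\theta^{-n}\mathcal I(S_p)+(1-\theta)^{-n}\mathcal I(S_q).$$

Dividing by $(\alpha+\beta)^n$ gives the claim. QED.

**Remark 2:** For Gaussians, $J$ is the beam splitter of quantum optics, and the use of Jensen's inequality is that of the Berezin–Lieb inequalities. Multiplying functions which are small on $X$ is the idea behind Chebyshev constants in several variables [14]. The factor $j^{n+1}$ was suggested by the algebraic counterpart of this idea, Lech's comparison of multiplicity and colength [8].

## 3. KERNELS WITH A LOG-CONCAVE SPECTRAL DENSITY

Fix a compact set $X$. For a continuous kernel with feature map $\Phi$, call a trace class operator $P\succeq0$ *admissible* if

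$$\langle e^{-P}\Phi(x),\Phi(x)\rangle\le1\quad\text{for all }x\in X .$$

Equivalently, $\Phi(x)\Phi(x)^*\preceq e^P$ on $X$. Let $E$ be the infimum of $\operatorname{tr}P$ over admissible $P$. It measures the volume of the smallest ellipsoid which contains both the unit ball and $\Phi(X)$.

The number $E$ is finite. Indeed, $\Phi(X)$ is compact, so it lies within distance $1/2$ of a finite dimensional subspace, and a large multiple of the projection onto that subspace is admissible. We write $E(q)$ for the kernel with spectral density $q$, and

$$h(L)=h_X(L)=E(e^Lp).$$

**Lemma 2** *(a) $E$ does not depend on the feature map, and $q\le q_1$ implies $E(q)\le E(q_1)$.*

*(b) If $q\le q_1+q_2$ with $q_1,q_2\ge0$ and $\int q_2\le1/2$, then $E(q)\le E(2q_1)$.*

*(c) The function $h$ is nonnegative, nondecreasing and convex.*

*(d) Under the hypotheses of Lemma 1, $E(p\star q)\le\tau_1E(p)+\tau_2E(q)$.*

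**Proof:** (a) Suppose that the kernel of $\Phi_1$ minus that of $\Phi$ is positive semidefinite. Then $\Phi=T\Phi_1$ on $X$ for a contraction $T$. If $\Phi_1(x)\Phi_1(x)^*\preceq I+R$ with $R\succeq0$, then $\Phi(x)\Phi(x)^*\preceq I+TRT^*$. Moreover $\mathcal I(TRT^*)\le\mathcal I(R)$. Both assertions follow.

(b) If $P$ is admissible for $\sqrt2\,\Phi_{q_1}$, then $P\oplus0$ is admissible for $\Phi_{q_1}\oplus\Phi_{q_2}$. Now use (a).

(c) Only convexity needs proof. For $i=0,1$ let $P_i$ be admissible for $e^{L_i/2}\Phi_p$, and put $M_i=e^{-P_i}$. For $0<\theta<1$ let

$$M=M_0^{1/2}\big(M_0^{-1/2}M_1M_0^{-1/2}\big)^\theta M_0^{1/2}.$$

Jensen's inequality gives $\langle Mf,f\rangle\le\langle M_0f,f\rangle^{1-\theta}\langle M_1f,f\rangle^\theta$ for all $f$. So $M\preceq I$, and $-\ln M$ is admissible at the level $(1-\theta)L_0+\theta L_1$. By multiplicativity of Fredholm determinants its trace is $(1-\theta)\operatorname{tr}P_0+\theta\operatorname{tr}P_1$.

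(d) This is immediate from Lemma 1. QED.

For a general log-concave density, $\tau_1$ and $\tau_2$ may be infinite. We therefore compare $p$ with a smooth family of densities whose constants are nearly those of the Gaussian.

**Proposition 1** *For every $\epsilon>0$ there is $L_0=L_0(n,\epsilon)$ with the following property. For every even log-concave probability density $p$, every compact $X$, every $L\ge L_0$ and every integer $j\ge1$,*

$$h(jL)\le(1+\epsilon)\,j^{n+1}h(L).$$

**Proof:** Fix $\delta>0$ such that $\sigma=(n+6)\delta<2^{-n-2}$. Below, $C$ denotes constants which depend only on $n$ and $\delta$, and $L$ is large in terms of $n$ and $\delta$. We may assume that $j\ge2$.

*Step 1: normalization.* Write $p=p(0)e^{-V}$, where $V:\mathbb R^n\to[0,\infty]$ is even and convex and $V(0)=0$. The set $\{V\le3L\}$ is convex, symmetric and bounded, and has interior points. A linear change of the variable $\xi$, with the dual change of $x$, leaves $h$ unchanged. By John's theorem we may therefore assume that $W(u)=V(Lu)/L$ satisfies $W(u)\le3$ for $|u|<1$ and $W(u)>3$ for $|u|>\sqrt n$.

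By convexity, $W(u)\le3|u|$ in the first range and $W(u)\ge3|u|/\sqrt n$ in the second. Hence $1/C\le\int e^{-V}\le CL^n$, and so

$$2e^{-\delta L}\le p(0)\le\tfrac12e^{\delta L}. \tag{3}$$

*Step 2: smoothing.* Let

$$W_1(u)=\inf_v\Big\{W((1+\delta)v)+\frac6\delta|u-v|\Big\}.$$

This function is even, convex and $(6/\delta)$-Lipschitz, and $W_1(u)\le W((1+\delta)u)$.

We claim that $W_1\ge\min(W,3)$. If $|u-v|\ge\delta/2$, the expression in braces is at least $3$. Otherwise $v'=(1+\delta)(u-v)/\delta$ has $|v'|<1$. The point $u$ is the convex combination of $(1+\delta)v$ and $v'$ with weights $1/(1+\delta)$ and $\delta/(1+\delta)$. Thus $W(u)\le W((1+\delta)v)+3|u-v|$, which proves the claim.

Fix a smooth even probability density $\chi$ supported in $\{|u|\le\delta^2/6\}$, and put $\psi(u)=(W_1\star\chi)(u)+\delta|u|^2$. Since $W_1\le W_1\star\chi\le W_1+\delta$,

$$\min(W(u),3)+\delta|u|^2\le\psi(u)\le W((1+\delta)u)+\delta+\delta|u|^2. \tag{4}$$

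The second and third derivatives of $\psi$ are bounded by $C$, and $\nabla^2\psi\succeq2\delta I$. Consequently

$$\nabla^2\psi(u)\preceq e^{C|u-u'|}\,\nabla^2\psi(u')\quad\text{for all }u,u'. \tag{5}$$

With $\nu=1+(n+5)\delta<2$, define for $a>0$

$$g_a(\xi)=\exp\big(\nu a-a\psi(\xi/a)\big).$$

*Step 3: comparison with $p$.* We show that

$$h(jL)\le E(g_{jL}),\qquad E(g_L)\le h((1+\sigma)L). \tag{6}$$

Put $a=jL$. Suppose that $V(\xi)\le3a$, and let $u=\xi/a$. Convexity gives $W(u)\le V(\xi)/a\le3$, so $|u|\le\sqrt n$. Since $(1+\delta)/j\le1$, it also gives $W((1+\delta)u)\le(1+\delta)V(\xi)/a$. By (4),

$$a\psi(u)\le V(\xi)+(n+4)\delta a .$$

Together with (3), this shows that $2e^ap\le g_a$ on $\{V\le3a\}$. Outside this set we use $V(\xi)/2\ge V(\xi/2)$:

$$e^a\int_{\{V>3a\}}p\le e^{-a/2}\,p(0)\int e^{-V/2}\le2^ne^{-a/2}\le\tfrac12 .$$

Lemma 2(a) and (b) now give the first inequality in (6).

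For the second, (4) gives

$$g_L(\xi)\le e^{\nu L-V(\xi)}+e^{-L-\delta|\xi|^2/L}.$$

The last term has integral at most $1/2$. By (3), twice the first term is at most $e^{(1+\sigma)L}p(\xi)$. Lemma 2 applies again.

*Step 4: products within the family.* Let $a,b\ge L$ with $1/2\le a/b\le2$, and put $c=a+b$. We claim that

$$\frac{E(g_c)}{c^n}\le(1+Cc^{-1/3})\Big(\frac{E(g_a)}{a^n}+\frac{E(g_b)}{b^n}\Big). \tag{7}$$

Define

$$\Delta_u(z)=a\psi(u+z/a)+b\psi(u-z/b)-c\psi(u),\qquad Z(u)=\int e^{-\Delta_u(z)}dz .$$

The function $\Delta_u$ is convex and vanishes at the origin. By Taylor's formula,

$$\Delta_u(z)=\int_0^1(1-s)\,z^T\Big[\tfrac1a\nabla^2\psi(u+sz/a)+\tfrac1b\nabla^2\psi(u-sz/b)\Big]z\,ds .$$

It follows that $\delta|z|^2/c\le\Delta_u(z)\le C|z|^2/c$, and in particular that $Z\ge1$. By (5), it also follows that $\Delta_u\le e^{C|u-u'|}\Delta_{u'}$.

We have $g_a(au+z)\,g_b(bu-z)=g_c(cu)\,e^{-\Delta_u(z)}$. Integrating in $z$ gives $(g_a\star g_b)(cu)=Z(u)g_c(cu)$, so $g_c\le g_a\star g_b$. It remains to estimate the constants of Lemma 1 for the pair $g_a,g_b$.

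Fix $\xi$. Parametrize $\zeta$ by $z$ through $u=(\xi-z)/a$ and $\zeta=bu-z$. Then $d\zeta=(c/a)^ndz$, and

$$\int w(\xi,\zeta)\,d\zeta=\Big(\frac ca\Big)^n\int\frac{e^{-\Delta_u(z)}}{Z(u)}\,dz .$$

The region $|z|>c^{2/3}$ contributes to the last integral at most $\int_{|z|>c^{2/3}}e^{-\delta|z|^2/c}dz\le Cc^{-1/3}$.

In the remaining region $u$ is within $3c^{-1/3}$ of $u_0=\xi/a$. So $\Delta_{u_0}/\kappa\le\Delta_u\le\kappa\Delta_{u_0}$ with $\kappa=e^{Cc^{-1/3}}$. By convexity,

$$\Delta_{u_0}(z'/\kappa)\le\Delta_u(z')\le\Delta_{u_0}(\kappa z')\quad\text{for all }z'.$$

The upper bound gives $Z(u)\ge\kappa^{-n}Z(u_0)$. The lower bound then shows that this region contributes at most

$$\frac{\kappa^n}{Z(u_0)}\int e^{-\Delta_{u_0}(z/\kappa)}dz=\kappa^{2n}.$$

Thus $\tau_1\le(1+Cc^{-1/3})(c/a)^n$, and by symmetry $\tau_2\le(1+Cc^{-1/3})(c/b)^n$. Lemma 2(a) and (d) prove (7).

*Step 5: conclusion.* Split $j$ into $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$, and continue until all parts equal one. Apply (7) at each split. Along any branch the integers decrease by a factor of at least $3/2$ at each step. The product of the error factors on that branch is therefore at most $\exp(CL^{-1/3})\le1+\delta$. Hence $E(g_{jL})\le(1+\delta)j^{n+1}E(g_L)$, and (6) gives

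$$h(jL)\le(1+\delta)\,j^{n+1}h((1+\sigma)L). \tag{8}$$

By convexity of $h$, and by (8) with $j=2$,

$$h((1+\sigma)L)\le h(L)+\sigma h(2L)\le h(L)+2^{n+2}\sigma\,h((1+\sigma)L).$$

So $h((1+\sigma)L)\le h(L)/(1-2^{n+2}\sigma)$. Insert this in (8) and choose $\delta$ small in terms of $n$ and $\epsilon$. QED.

## 4. COVERING NUMBERS AND THEIR DISCRETE APPROXIMATION

In this section $p$ is log-concave, $X\subset X_r$ is nonempty and compact, and $\eta=e^{-L/2}$. Implied constants depend only on $K$ and $r$. Proposition 1 and the monotonicity of $h$ give

$$h_X(L)\le h_{X_r}(L)=O(L^{n+1}),\qquad h(2L)=O(h(L)).$$

By convexity, the slopes of $h$ on $[L/2,3L/2]$ are at most $2h(2L)/L$. Therefore

$$h(L+s)=(1+O(|s|/L))\,h(L)\quad\text{for }|s|\le L/2. \tag{9}$$

We compare $h$ with

$$D(L)=D_X(L)=\sup_{\mathbf x\subset X}\ln\det(e^LK[\mathbf x]),$$

where the empty set has determinant one. Maximizing determinants is a classical device, going back to Fekete. See [10] for a recent use in kernel spaces.

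**Proof of Theorem 2:** Use the feature map $\Phi(x)=\eta^{-1}K(x,\cdot)$ for the kernel $e^LK$.

*Comparison of $D$ and $h$.* Let $P$ be admissible, and let $\Phi(x_1),\dots,\Phi(x_m)$ be linearly independent. By Hadamard's inequality, the matrix $(\langle e^{-P}\Phi(x_i),\Phi(x_l)\rangle)$ has determinant at most one. This determinant is $\det(e^LK[\mathbf x])$ times the determinant of the compression of $e^{-P}$ to the span of the $\Phi(x_i)$. The latter is at least $e^{-\operatorname{tr}P}$, by Jensen's inequality as in Lemma 1. Hence $D(L)\le h(L)$.

In particular, a set with $\det(e^LK[\mathbf x])\ge1$ satisfies $|\mathbf x|L\le h(2L)$. By compactness a maximizer $\hat{\mathbf x}=\{x_1,\dots,x_k\}$ exists. It is nonempty, because $D(L)\ge L$. Since $\det K[\hat{\mathbf x}]\le1$,

$$D(L)\le kL\le D(2L)-D(L),\qquad k=O(h(L)/L)=O(L^n). \tag{10}$$

Put $A=e^LK[\hat{\mathbf x}]$. The number $\det(I+A)$ is the sum of the $2^k$ principal minors of $A$, so $\mathcal I(A)\le D(L)+k\ln2$.

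For $x\in X$ write $\Phi(x)=\sum_ic_i\Phi(x_i)+\rho$, with $\rho$ orthogonal to all $\Phi(x_i)$. Adding $x$ to $\hat{\mathbf x}$ multiplies the determinant by $\|\rho\|^2$. Replacing $x_i$ by $x$ multiplies it by at least $c_i^2$. By maximality,

$$\|\rho\|\le1,\qquad|c_i|\le1. \tag{11}$$

The Cauchy–Schwarz inequality now gives $\Phi(x)\Phi(x)^*\preceq(k+1)\big(I+\sum_i\Phi(x_i)\Phi(x_i)^*\big)$. Hence

$$h(L-\ln(k+1))\le\mathcal I(A)\le D(L)+k\ln2 .$$

Together with (9) and (10), this shows that

$$D(L)=(1+O(\ln L/L))\,h(L). \tag{12}$$

*Part (a).* Let $B$ be the Euclidean unit ball of $\mathbb R^k$. The vectors $(f(x_i)/\eta)_{i\le k}$ with $f\in B_1$ form the ellipsoid $A^{1/2}B$. Since $B$ contains a cube of side $2/\sqrt k$, a comparison of volumes gives

$$\ln\mathcal N_X(\eta)\ge\ln\mathcal N_{\hat{\mathbf x}}(\eta)\ge\tfrac12D(L)-\tfrac k2\ln k .$$

For the upper bound take a maximal $2$-separated subset of $A^{1/2}B$. The unit balls around its points have disjoint interiors and lie in $2(I+A)^{1/2}B$. So it has at most $2^k\det(I+A)^{1/2}$ points. Choose a function in $B_1$ for each of them.

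By (11), every $f$ in the Hilbert space satisfies $|f(x)|\le\sum_i|f(x_i)|+\eta\|f\|$ on $X$. The chosen functions therefore cover $B_1$ on $X$ with radius $(2\sqrt k+2)\eta$, and

$$\ln\mathcal N_X(4\sqrt k\,\eta)\le\tfrac12D(L)+2k .$$

Apply this bound with $L+(n+1)\ln L$ in place of $L$. Since $k=O(L^n)$, the radius is then at most $e^{-L/2}$ for large $L$. From (9), (10) and (12) we conclude that

$$\ln\mathcal N_X(\eta),\quad\ln\mathcal N_{\hat{\mathbf x}}(\eta),\quad\tfrac12D(L)\quad\text{all equal}\quad(1+O(\ln L/L))\,\tfrac12h(L). \tag{13}$$

This proves (a). It also shows that $d_X(\eta)=(1+o(1))\,h(L)/L$.

*Part (b).* The upper bound follows from (10), (12) and Proposition 1 with $j=2$. For the lower bound, functions in $B_1$ take values in $[-1,1]$, so $\mathcal N_{\mathbf x}(\eta)\le(1+2/\eta)^{|\mathbf x|}$.

*Part (c).* If the restriction of $B_1$ to $\mathbf x$ contains $[-\eta,\eta]^{\mathbf x}$, then $K[\mathbf x]\succeq\eta^2I$. Hence $|\mathbf x|L\le h(2L)\le(2^{n+1}+o(1))h(L)$.

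Conversely, take a maximizer at the level $L'=L-(2n+1)\ln L$, with $k$ points. Removing a point does not increase the determinant. So each $K(x_i,\cdot)$ has distance at least $e^{-L'/2}$ from the span of the others, and there are functions $f_i$ with $f_i(x_l)=\delta_{il}$ and $\|f_i\|\le e^{L'/2}$. If $|y_i|\le\eta$ for all $i$, then

$$\Big\|\sum_iy_if_i\Big\|\le k\,L^{-n-1/2}\le1$$

for large $L$. Thus $\mathrm{fat}_X(\eta)\ge k\ge D(L')/L'\ge(1-o(1))\,d_X(\eta)$. QED.

**Proof of the inequality in Theorem 1:** Let $t\mathbf x$ be a maximizer for $tX$ at the level $L$, with $k$ points. By Theorem 3(a), and then by (2) with an operator $P$ admissible for $X$,

$$D_{tX}(L)\le\mathcal I(e^LK[t\mathbf x])\le t^n\,\mathcal I(t^{-n}e^LK[\mathbf x])\le t^nh_X(L)+k .$$

Since $tX\subset X_r$, (10) and (12) give $k=O(D_{tX}(L)/L)$. Therefore

$$D_{tX}(L)\le(1+O(1/L))\,t^nh_X(L).$$

Use this with $jL$ in place of $L$, and bound $h_X(jL)$ by Proposition 1. Then apply (13) to $tX$ at the level $jL$ and to $X$ at the level $L$. All error terms are uniform in $j$ and $t$. QED.

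**Corollary 1** *If $p$ is log-concave, then for every nonempty compact set $X$ the limit*

$$c(X)=\lim_{\eta\to0}\frac{\ln\mathcal N_X(\eta)}{\ln^{n+1}(1/\eta)}$$

*exists and is finite, and $c(tX)\le t^nc(X)$ for $t\ge1$.*

**Proof:** Fix $\eta\le\eta_0$. For $\eta'\to0$ apply Theorem 1 with $t=1$ and $j=\lceil\ln\eta'/\ln\eta\rceil$. The upper limit of the quotient is then at most $1+\epsilon$ times its value at $\eta$. So it is finite and equals the lower limit. The last assertion is the case $j=1$ of Theorem 1. QED.

The limit may be zero, as it is for the Gaussian kernel [7]. Limits of this kind for bounded holomorphic functions are the subject of Kolmogorov's problem, where they are identified by pluripotential theory; see [3].

**Proof of sharpness in Theorem 1:** Take $K(x,y)=\prod_l(1+(x_l-y_l)^2)^{-1}$, for which $p(\xi)=2^{-n}e^{-\|\xi\|_1}$. Put $b=L/n\ge2$, and let $\mathbf x=[0,\ell]^n\cap(2\pi/b)\mathbb Z^n$. The functions $e^{i\xi\cdot x}$, $x\in\mathbf x$, are orthogonal on $[-b/2,b/2]^n$. Hence

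$$K[\mathbf x]\succeq(b/2)^ne^{-nb/2}I\succeq e^{-L/2}I .$$

It follows that $D(L)\ge\frac L2\big(\frac{\ell L}{2\pi n}\big)^n$. By (13), $c([0,\ell]^n)\ge c_n\ell^n$ for all $\ell>0$, with a constant $c_n>0$.

Suppose that Theorem 1 held for some pair $(t,j)$ with $\kappa<1$ in place of $1+\epsilon$. Then $c(tX)\le\kappa t^nc(X)$ for all $X$. Iterating, we would get $c_n\le\kappa^i\,c([0,1]^n)$ for every $i$, which is impossible. QED.

### 4.1. Consequences for sample complexity

The two bounds compared in [11] involve $\ln\mathcal N_X(\eta)$ and $\sup_{|\mathbf x|=2m}\ln\mathcal N_{\mathbf x}(\eta)$, where $m$ is the sample size and $\eta$ is a constant multiple of the accuracy. For twice differentiable kernels, the comparison there requires $n\le2+q$, where $\ln\mathcal N_X(\eta)$ grows as $\eta^{-q}$.

For a log-concave spectral density no restriction on $n$ is needed. By Theorem 2, the two logarithms are asymptotically equal once $m\ge2^nd_X(\eta)$, and they are not if $2m\le\theta\,d_X(\eta)$ with $\theta<1$ fixed. The threshold is $O(\ln^n(1/\eta))$, far below the sample size at which either bound becomes informative. By (9) and (13), the different constant multiples of the accuracy in the two bounds do not affect the leading term.

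**Remark 3:** The same quantity governs the maximal information gain of [12], which at unit noise is $\gamma_T=\max_{\mathbf x\in X^T}\frac12\mathcal I(K[\mathbf x])$. Put $L=\ln T$. Inequality (2) gives $2\gamma_T\le h(L)+1$. Repeating each point of $\hat{\mathbf x}$ exactly $\lfloor T/k\rfloor$ times gives $2\gamma_T\ge D(L)-k\ln(2k)$. So, for log-concave $p$ and every nonempty compact $X$, as $T\to\infty$,

$$\gamma_T=(1+o(1))\ln\mathcal N_X(T^{-1/2}),\qquad\gamma_{T^j}\le(1+o(1))\,j^{n+1}\gamma_T .$$

**Remark 4:** We do not know the best constant in Theorem 2(b). The function $D$ is convex, and its derivative, where it exists, is $|\hat{\mathbf x}|$. By (12) and Proposition 1,

$$\int_L^{2L}\frac{D'(s)}{D(s)}\,ds\le(n+1+o(1))\ln2 .$$

Thus every interval $[\eta^2,\eta]$ contains a scale $\eta'$ at which $|\hat{\mathbf x}|\le(n+1+o(1))\,d_X(\eta')$. Whether this holds at all small scales, and whether Theorem 1 extends to all real $j\ge1$, remain open.

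## REFERENCES

1. N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, Scale-sensitive dimensions, uniform convergence, and learnability, *Journal of the ACM*, **44** (1997) 615–631.
2. J.M. Altschuler and P.A. Parrilo, Kernel approximation on algebraic varieties, arXiv:2106.02755.
3. O.F. Bandtlow and S. Nivoche, New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces, *J. Eur. Math. Soc.*, **24** (2022).
4. F. Berkenkamp, A.P. Schoellig, and A. Krause, No-regret Bayesian optimization with unknown hyperparameters, *J. Mach. Learn. Res.*, **20** (2019).
5. F. Cucker and S. Smale, On the mathematical foundations of learning, *Bull. Amer. Math. Soc.*, **39** (2002) 1–49.
6. D. Janz, A. Akhavan, and A.B. Tsybakov, Maximum effective dimension and information gain, arXiv:2608.24450.
7. T. Kühn, Covering numbers of Gaussian reproducing kernel Hilbert spaces, *J. Complexity*, **27** (2011) 489–499.
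8. C. Lech, Note on multiplicities of ideals, *Ark. Mat.*, **4** (1960) 63–86.
9. M.W. Meckes, Magnitude, diversity, capacities, and dimensions of metric spaces, *Potential Anal.*, **42** (2015) 549–572.
10. S. Neumayer and T. Ullrich, A sharp bound for sampling widths in the uniform norm: kernel D-optimal designs and oversampling, arXiv:2609.15556.
11. M. Pontil, A note on different covering numbers in learning theory, *J. Complexity*, **19** (2003) 665–671.
12. N. Srinivas, A. Krause, S. Kakade, and M. Seeger, Gaussian process optimization in the bandit setting: no regret and experimental design, *Proc. ICML*, 2010.
13. I. Steinwart and S. Fischer, A closer look at covering number bounds for Gaussian kernels, *J. Complexity*, **62** (2021) 101513.
14. V.P. Zakharyuta, Transfinite diameter, Chebyshev constants, and capacity for compacta in $\mathbb C^n$, *Math. USSR Sb.*, **25** (1975) 350–364.
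15. D.X. Zhou, The covering number in learning theory, *J. Complexity*, **18** (2002) 739–767.
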